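# Almost Optimal Sensing Orders under Contention: The Capacity of a Markovian Cognitive Network and the Cost of Zero Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning policies for sequential channel sensing treat the idle probabilities of the channels as given. In a network, these probabilities depend on the sensing orders of all users. We determine what such a network can achieve. The model has Poisson arrivals, exponential holding times, independent and slowly switching Markov primary users, and users who take the first idle channel among at most $K$. Sensing is instantaneous, but each step reduces the reward. We give an explicit $K$-variable formula $C$ that bounds the throughput of every distribution over sensing orders, for every number of channels $N$. Adapting to old observations adds only a term inversely proportional to their age. A tiered policy attains $C-18N^{2/3}$, uniformly in all other parameters. For a known arrival rate proportional to $N$, it can be learned from pooled reports, to any fixed accuracy per channel, in a time independent of $N$. We also find the large-network throughput of every stationary regime in which all users have zero regret, for fixed $K$, a fixed positive sensing cost and arrival rate $O(N)$. Its exact worst-case loss is a factor between 2 and 3. As a special case, we solve the large-system form of the telephone grading problem with exponential holding times.

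**Index Terms**—cognitive radio networks, sequential sensing and accessing, contention, loss systems, price of anarchy.

## 1 Introduction

A cognitive radio that finds a channel busy can sense another one at little cost, so its throughput depends on the order in which it tries the channels. Li et al. [1] formulated the learning of this order as a sequencing multi-armed bandit. Their SCB policy senses channels in decreasing order of an optimistic estimate of the idle probability. Regret for this type of single-user problem is now well understood [2]–[4].

The purpose of such a policy is to be run by all users of a network. Li et al. note that availability may be determined by contention among secondary users, and they intend their framework to cover that case. Under contention, however, a channel that many users rank first is rarely idle. Two questions follow. What is the largest throughput that sensing orders can give a network? Does a network of zero-regret users reach it?

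Earlier multi-user studies rely on exhaustive search, heuristics or prescribed orders [5]–[7]. Liu and Liu [7] single out both the jointly optimal orders and the equilibrium orders as very hard to determine. Even with identical channels and free sensing, the first question is the *grading problem* of telephone traffic, which goes back to Erlang [8], [9].

There are three difficulties. A policy is a distribution over roughly $N^K$ orders, and it drives a chain with up to $3^N$ states that in general has no product form. The orders also create correlations between channels, which a designer might exploit, so an independence approximation does not by itself give a bound. Finally, a learning policy changes over time.

The main contributions, for the Markovian model of Section 2, are as follows.

Firstly, we determine the optimal throughput to within $18N^{2/3}$, for all channel statistics in the model and all loads, sensing costs and sensing depths (Theorems 1 and 3). The upper bound has no error term and assumes no symmetry. It holds because no choice of orders can make a failed sensing into good news about another channel.

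Secondly, we show that zero regret is the wrong target under contention. In large networks with fixed $K$, a fixed positive sensing cost and arrival rate $O(N)$, all stationary zero-regret regimes have the same throughput up to $o(N)$ (Theorem 2). We find the exact worst-case ratio between the optimum and this throughput (Theorem 5).

Thirdly, we show how to learn the almost optimal policy from pooled reports (Theorem 4), and we find the asymptotically best grading (Theorem 6).

Section 2 gives the model. Section 3 proves the upper bound and analyzes the policies, and Section 4 compares them. Section 5 reviews related work, and Section 6 concludes.

## 2 System Model and Problem Formulation

There are $N$ channels. The state $X_i(t)$ of channel $i$ is $0$ if it is idle, $1$ if a secondary user holds it, and $2$ if its primary user is active.

The primary user of channel $i$ turns on at rate $a_i\in[0,1]$ and off at rate $b_i\in(0,1]$, independently of everything else. A secondary transmission ends at rate $1$, or earlier if the primary user turns on. Mean primary sojourns are thus at least as long as a mean transmission. Put
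$$\theta_i=\frac{b_i}{a_i+b_i},\qquad h_i=1+a_i\in[1,2].$$
Here $\theta_i$ is the idle probability in the absence of secondary users.

Secondary users arrive as a Poisson process of rate $\Lambda>0$. Each has a *sensing order*, a possibly empty list of at most $K$ distinct channels. It takes the first idle channel on its list, and leaves if there is none. An access at step $k$ earns
$$w_k=1-k\alpha,\qquad 0\le\alpha<1/K,$$
and we set $w_{K+1}=0$. The stopping rule and the reward are those of [1]. Unlike in [1], sensing is instantaneous, and the holding time is exponential and does not depend on $k$.

A *stationary policy* $\pi$ is a distribution from which users draw their orders independently. The all-idle state is reachable from every state, so the stationary law is unique. The *throughput* $W(\pi)$ is the stationary reward per unit time, and $W^*=\max_\pi W(\pi)$.

In a *$T_0$-delayed policy*, the distribution used at time $t$ may be any measurable function of $t$, a shared random seed, and the entire history of the network up to time $\max(t-T_0,0)$. This covers learning rules whose data are at least $T_0$ old.

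For prices $c=(c_1,\dots,c_K)\ge0$, write
$$v_k=w_k-\sum_{j>k}c_j,\qquad \Pi_i(c)=h_i\max_k\Big(\sqrt{\theta_i\,(v_k)_+}-\sqrt{c_k}\Big)_+^2 .$$
We will show that $W^*$ is governed by the *capacity*
$$C=\min_{c\ge0}\Big\{\Lambda\sum_{k=1}^Kc_k+\sum_{i=1}^N\Pi_i(c)\Big\}.\tag{1}$$

To interpret (1), define
$$F_i(x)=\frac{h_i\theta_ix}{h_i+x}.$$
As shown in Section 3.1, this is the access rate of channel $i$ when it is sensed by a Poisson stream of rate $x$. The function $F_i$ is nondecreasing and 1-Lipschitz, and $F_i(x)\le\min(x,2)$. Elementary calculus gives
$$\Pi_i(c)=\max_k\,\sup_{x\ge0}\,\{v_kF_i(x)-c_kx\}.\tag{2}$$
So $\Pi_i$ is the best profit of a channel that chooses a step $k$, pays $c_k$ per sensing, and receives $v_k$ per access.

TABLE 1. Summary of Notations

| Notation | Description |
|---|---|
| $z_i$ | probability that channel $i$ is idle |
| $x_{k,i}$ | expected rate at which channel $i$ is sensed at step $k$ |
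| $f_{k,i}$ | expected rate at which channel $i$ is accessed at step $k$ |
| $f_k$ | $\sum_i f_{k,i}$ |
| $\ell_k$ | $\Lambda-\sum_{j<k}f_j-\sum_ix_{k,i}$, the rate of users who give up before step $k$ |

The quantities in Table 1 may depend on time. We have $\ell_k\ge0$, and expanding its definition shows that for any prices
$$\sum_kw_kf_k=\Lambda\sum_kc_k+\sum_{k,i}(v_kf_{k,i}-c_kx_{k,i})-\sum_kc_k\ell_k.\tag{3}$$

## 3 Almost Optimal Sequential Sensing and Accessing under Contention

We first bound the throughput of all policies. We then analyze the intuitive solution, in which each user minimizes its own regret. Finally, we give an algorithm that approaches the bound.

### 3.1 An Upper Bound for All Policies

*Theorem 1:* Every stationary policy has $W(\pi)\le C$. From any initial state, the expected reward of a $T_0$-delayed policy during $[0,L]$ is at most
$$CL+\beta\Big\lceil\frac L{T_0}\Big\rceil,\qquad\text{where }\ \beta=\sum_i\frac{h_i}{a_i+b_i}.$$

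The proof uses a classical correlation inequality. A law on a finite partially ordered set is *associated* if any two increasing functions have nonnegative covariance. A Markov chain is *monotone* if its semigroup preserves increasing functions.

*Lemma 1 (Harris [10]):* Consider a monotone, time-homogeneous, continuous-time Markov chain on a finite partially ordered set. Suppose that every jump is between comparable states. If the initial law is associated, so is the law at every later time.

*Lemma 2:* Suppose that the initial state is deterministic and that the order distribution is a deterministic measurable function of time. Then the law of $X(t)$ is associated for the coordinatewise order on $\{0,1,2\}^N$, and
$$f_{k,i}\le z_i\,x_{k,i}\quad\text{for all }k,i.\tag{4}$$
Both conclusions also hold for the stationary law of any stationary policy.

*Proof:* First let the order distribution be constant. The chain is generated by applying the following maps at the times of independent Poisson clocks:

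- at rate $a_i$, set $X_i$ to $2$;
- at rate $b_i$, set $X_i$ to $0$;
- at rate $1-b_i$, set $X_i$ to $0$ if it equals $1$;
- at an arrival with order $\Phi$, set the first idle channel of $\Phi$, if any, to $1$.

The first three maps clearly preserve the order. For the last, let $\xi\le\xi'$. If the arrival takes no channel in $\xi$, there is nothing to check. Otherwise it takes some channel $i$. If $\xi'_i\ge1$, the inequality survives. If $\xi'_i=0$, the arrival also takes $i$ in $\xi'$, because the earlier channels of $\Phi$ are busy in both states.

The chain is therefore monotone. Each jump changes one coordinate, and a point mass is associated, so Lemma 1 applies.

Repeated application covers order distributions that are piecewise constant in time. A measurable one is an $L^1$ limit of these on bounded intervals. The solutions of the forward equations then converge by Gronwall's inequality, and association is preserved under limits. Letting $t\to\infty$ covers the stationary law.

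Now let $i$ be the $k$th channel of $\Phi$. The event that the first $k-1$ channels of $\Phi$ are busy is increasing, and the event $\{X_i=0\}$ is decreasing. The probability that both occur is thus at most $z_i$ times the probability of the first. Averaging over $\Phi$ gives (4). □

*Proof of Theorem 1:* Work first under the hypotheses of Lemma 2, and let $c$ attain (1). Fix a channel and drop its index. Define
$$g(z)=\max_k\,(v_k-c_k/z)_+,$$
extended to $z=0$ by continuity. Then $0\le g\le1$. Writing $f$ for the total access rate of this channel, (4) gives
$$\sum_k(v_kf_{k,i}-c_kx_{k,i})\le f\,g(z).\tag{5}$$

Let $\theta(t)$ be the probability that the primary user is off. Then $|\theta(t)-\theta|\le e^{-(a+b)t}$, and the forward equation is
$$z'=(\theta(t)-z)+b(1-\theta(t))-az-f.$$
Since $(1-b)\theta+b=h\theta$, it can be rewritten as
$$f=h(\theta-z)+(1-b)(\theta(t)-\theta)-z'.\tag{6}$$
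In stationarity this says $f=h(\theta-z)$. Under Poisson sensing at rate $x$ we also have $f=xz$, which gives $f=F(x)$ as claimed in Section 2.

For $0<z\le\theta$, the number $x=h(\theta-z)/z$ satisfies $F(x)=h(\theta-z)$. By (2),
$$h(\theta-z)\,g(z)\le\Pi(c).$$
This is trivial for $z>\theta$ and holds at $z=0$ by continuity. Multiply (6) by $g(z)$ and integrate over an interval $[0,s]$:
$$\int_0^sf\,g(z)\,dt\le s\,\Pi(c)+\frac{1-b}{a+b}-\int_{z(0)}^{z(s)}g(y)\,dy\le s\,\Pi(c)+\frac h{a+b}.$$
By (3) and (5), the expected reward during $[0,s]$ is at most $Cs+\beta$. Letting $s\to\infty$ proves the first claim.

For a delayed policy, split $[0,L]$ into $\lceil L/T_0\rceil$ intervals of length at most $T_0$. Condition on the seed and on the history up to the start of an interval. The initial state and the order distributions in that interval are then deterministic, so the same bound applies. Summing over the intervals finishes the proof. □

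### 3.2 The Intuitive Solution: Zero Regret

Call a stationary policy *regret-free* if every order in its support maximizes the expected reward of an arriving user, under the stationary law that the policy itself produces. Each user then does as well as the genie of [1], who knows the channel statistics that the user faces.

Regret-free policies exist by Kakutani's theorem, since the stationary law is continuous in $\pi$. We analyze all of them. We do not claim that a particular learning rule converges to one.

Define
$$u(z)=\sum_{k=1}^Kw_kz(1-z)^{k-1},\quad A(z)=\Lambda\big(1-(1-z)^K\big),\quad M(z)=\sum_ih_i(\theta_i-z)_+ .$$
Since $u(z)=\sum_k(w_k-w_{k+1})(1-(1-z)^k)$, the function $u$ is increasing and $K$-Lipschitz on $[0,1]$. Let the *water level* $z^\circ\in(0,1)$ be the unique solution of $A(z)=M(z)$, and put $W^\circ=\Lambda u(z^\circ)$.

*Theorem 2:* Fix $K$, $\alpha\in(0,1/K)$ and $\lambda>0$. If $\Lambda\le\lambda N$, then every regret-free policy satisfies
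$$W(\pi)=W^\circ+O\big(N^{1-1/(8K)}\big).$$
The implied constant depends only on $K$, $\alpha$ and $\lambda$.

We first show that no policy creates large fluctuations.

*Lemma 3:* Under the stationary law of any stationary policy, the number $J_G$ of idle channels in any set $G$ has variance at most $2N$.

*Proof:* By Lemma 2, the idle indicators have nonnegative covariances. It therefore suffices to treat the total number $J$ of idle channels. Its drift is $N-J-P-Q$, where
$$P=\sum_i(1-b_i)\mathbf 1\{X_i=2\}$$
and $Q$ is the rate at which idle channels become busy. Both $J$ and $Q$ are decreasing functions of the state, so $\operatorname{Cov}(J,Q)\ge0$. The primary users are independent, so $\operatorname{Var}P\le N/4$.

The variable $J$ moves by $\pm1$. Its mean rates of upward and downward jumps are equal, and each is at most $N$. Since $(J-\mathbb EJ)^2$ has zero mean drift,
$$\operatorname{Var}J\le N-\operatorname{Cov}(J,P)-\operatorname{Cov}(J,Q)\le N+\tfrac12\sqrt{N\operatorname{Var}J}.$$
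This implies $\operatorname{Var}J\le2N$. □

We also use the *flat prices at level $z$*, defined backwards from $k=K$ by $c_k=zv_k$. They satisfy
$$\sum_{j\ge k}c_j=zw_k+(1-z)\sum_{j>k}c_j .$$
By induction $\sum_{j>k}c_j\le w_{k+1}$, and so
$$\sum_kc_k=u(z),\qquad \min(\alpha,w_K)\le v_k\le w_1.\tag{7}$$

*Proof of Theorem 2:* Let $G$ consist of the $m=\lceil N^{3/4}\rceil$ channels with the largest $z_i$, and let $\bar z=\min_{i\in G}z_i$.

*Phase 1: the throughput in terms of $\bar z$.* A user could draw $K$ channels independently and uniformly from $G$, and delete repetitions. Its expected reward would be at least $\mathbb E\,u(J_G/m)$. By Lemma 3, this is at least $u(\bar z)-K\sqrt{2N}/m$. Because $\pi$ is regret-free,
$$W(\pi)\ge\Lambda u(\bar z)-O(N^{3/4}).\tag{8}$$

Put $e_{k,i}=\bar zx_{k,i}-f_{k,i}$. With the flat prices at level $\bar z$, identity (3) reads
$$W(\pi)=\Lambda u(\bar z)-\sum_{k,i}v_ke_{k,i}-\bar z\sum_kv_k\ell_k .$$
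For $i\notin G$, inequality (4) gives $e_{k,i}\ge(\bar z-z_i)x_{k,i}\ge0$. For $i\in G$, the negative parts of the $e_{k,i}$ sum to at most $2m$, since each channel is accessed at rate at most $2$. Together with (7) and (8), this yields
$$W(\pi)=\Lambda u(\bar z)+O(N^{3/4}),\qquad \sum_{k,i}|e_{k,i}|+\bar z\sum_k\ell_k=O(N^{3/4}).\tag{9}$$

*Phase 2: locating $\bar z$.* We compute the total access rate in two ways. By (9),
$$f_k=\bar z\Big(\Lambda-\sum_{j<k}f_j\Big)+O(N^{3/4}).$$
Induction on $k$ gives $\sum_kf_k=A(\bar z)+O(N^{3/4})$.

By (6), we also have $\sum_kf_k=\sum_ih_i(\theta_i-z_i)$. For $i\notin G$, consider
$$\delta_i=h_i(\theta_i-z_i)-h_i(\theta_i-\bar z)_+ .$$
It is nonnegative, at most $\sum_kx_{k,i}$, and at most $2(\bar z-z_i)$. Hence $\delta_i^2\le2\sum_ke_{k,i}$. Cauchy–Schwarz and (9) give $\sum_{i\notin G}\delta_i=O(N^{7/8})$. The channels of $G$ contribute an error of at most $2m$, so $\sum_kf_k=M(\bar z)+O(N^{7/8})$.

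Thus $|A(\bar z)-M(\bar z)|=O(N^{7/8})$. Both $A$ and $-M$ are nondecreasing, and $A(z^\circ)=M(z^\circ)$. Therefore
$$\Lambda|\bar z-z^\circ|^K\le|A(\bar z)-A(z^\circ)|=O(N^{7/8}).$$
Since $\Lambda\le\lambda N$, we get $\Lambda|\bar z-z^\circ|=O(N^{1-1/(8K)})$. The theorem follows from (9) and the Lipschitz bound on $u$. □

### 3.3 A Tiered Algorithm

#### 3.3.1 Algorithm Description

A *tiered rule* consists of disjoint sets of channels $S_1,\dots,S_K$ and numbers $p_i\ge0$ with $\sum_{i\in S_k}p_i\le1$. Independently for each $k$, a user picks $i\in S_k$ with probability $p_i$, or picks nothing with the remaining probability. It senses its picks in increasing order of $k$. An access in tier $k$ earns at least $w_k$.

The *fluid trajectory* of the rule is defined by
$$r_1=\Lambda,\qquad x_i=p_ir_k\ \ (i\in S_k),\qquad r_{k+1}=r_k-\sum_{i\in S_k}F_i(x_i).\tag{10}$$
Channels in no tier have $x_i=0$. Since $F_i(x)<x$ for $x>0$, all $r_k$ are positive. The *fluid value* is $\sum_kw_k(r_k-r_{k+1})$.

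We choose the rule through a relaxation. A *plan* gives each channel a finitely supported random pair $(k_i,x_i)\in\{1,\dots,K\}\times[0,\infty)$, subject to
$$\sum_i\mathbb E\big[x_i\mathbf 1\{k_i=k\}+F_i(x_i)\mathbf 1\{k_i<k\}\big]\le\Lambda\qquad(1\le k\le K).\tag{11}$$
Its *value* is $\sum_i\mathbb E[w_{k_i}F_i(x_i)]$ and its *flow* is $\sum_i\mathbb EF_i(x_i)$. By (11) with $k=K$, the flow is at most $\Lambda$. The algorithm in Fig. 1 solves one linear program with $O(KN^{5/3})$ variables.

> **Tiered Sensing (TS)**
>
> 1. Set $H=N^{1/3}$ and $\rho=2N^{2/3}$. If $\Lambda\le\rho$, return the rule with empty tiers.
> 2. Consider the plans with flow at most $\Lambda-\rho$ and all $x_i\in\{0,1/H,2/H,\dots\}\cap[0,H]$. Find a vertex of this polytope with maximum value.
> 3. Discard every channel whose pair is not deterministic. Put each remaining channel $i$ in $S_{k_i}$.
> 4. Set $r_k=\Lambda-\sum_{j<k}\sum_{i\in S_j}F_i(x_i)$. For $i\in S_k$, set $p_i=x_i/r_k$.

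Fig. 1. TS algorithm description

#### 3.3.2 Analysis of Throughput

*Theorem 3:* For all parameters allowed in Section 2,
$$C-18N^{2/3}\le W(\mathrm{TS})\le W^*\le C.$$

We bound the fluid value first, and then compare it with the true throughput.

*Lemma 4:* The supremum of the values of plans is $C$. The rule returned by TS has fluid value at least $C-10N^{2/3}$, with $x_i\le H$ and $p_i\le1/2$. If $\Lambda>\rho$, it also has $r_k\ge\rho$ for all $k$.

*Proof:* The value and the constraints are linear in the laws of the pairs. The value is bounded, and the plan $x\equiv0$ is strictly feasible. By Lagrange duality under Slater's condition [11], the supremum equals the minimum over $c\ge0$ of
$$\Lambda\sum_kc_k+\sum_i\sup\mathbb E\big[v_{k_i}F_i(x_i)-c_{k_i}x_i\big].$$
By (2), this minimum is $C$. In particular $C\le\Lambda$, which settles the case $\Lambda\le\rho$.

Let $\Lambda>\rho$ and take any plan. Cap each $x_i$ at $H$ and round it down to the grid. Since $\sup_xF_i(x)-F_i(H)\le4/H$, this loses at most $5N/H=5N^{2/3}$. Next, replace each $x_i$ by $0$ with probability $\rho/\Lambda$. This loses at most $\rho$ and makes the flow at most $\Lambda-\rho$. Both operations preserve (11). The vertex in step 2 therefore has value at least $C-7N^{2/3}$.

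If constraint $k$ of (11) is tight at this vertex, the sensing rate assigned to step $k$ is at least $\rho$. The total sensing rate is at most $NH$, so at most $NH/\rho=N^{2/3}/2$ of these constraints are tight.

Apart from nonnegativity, the only other constraints are the flow bound and one normalization per channel. The vertex thus has at most $N+N^{2/3}/2+1$ positive variables, and at most $N^{2/3}/2+1$ channels are discarded. Each contributes at most $2$, so discarding loses at most $3N^{2/3}$.

The remaining deterministic plan is feasible. Hence $\sum_{i\in S_k}p_i\le1$, $r_k\ge\rho$ and $p_i\le H/\rho\le1/2$. By step 4, this plan is the fluid trajectory of the returned rule. □

The next bound does not depend on the number of tiers.

*Lemma 5:* Suppose that a tiered rule has $p_i\le1/2$ and that its fluid trajectory has $x_i\le H'$ for all $i$. Then its throughput is at least its fluid value minus $8\sqrt{H'N}$.

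*Proof:* For a state $\xi$, put
$$s_k(\xi)=\sum_{i\in S_k}p_i\mathbf 1\{\xi_i=0\},\qquad R_k(\xi)=\Lambda\prod_{j<k}(1-s_j(\xi)).$$
In the real chain $X$, channel $i\in S_k$ is accessed at rate $\mu_i(\xi)=p_iR_k(\xi)\mathbf 1\{\xi_i=0\}$. Let $Y$ be the chain in which this rate is replaced by $\tilde\mu_i(\xi)=x_i\mathbf 1\{\xi_i=0\}$. The coordinates of $Y$ evolve independently.

*Phase 1: coupling.* Run $X$ and $Y$ with the same primary states and with common clocks for the first three maps in the proof of Lemma 2. A channel that is idle in both chains is accessed in both at the smaller of the two rates, and in one alone at the difference of the rates. A channel that is idle in only one chain is accessed there at its usual rate.

Let $d$ be the number of coordinates where $X$ and $Y$ differ. Let $I$, $I_X$ and $I_Y$ be the sets of channels idle in both chains, only in $X$, and only in $Y$. The common clocks create no differences and remove each existing one at rate $h_i\ge1$. The drift of $d$ is therefore at most
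$$-d+\sum_{i\in I}|\mu_i(X)-\tilde\mu_i(Y)|-\sum_{i\in I_X}\mu_i(X)-\sum_{i\in I_Y}\tilde\mu_i(Y).$$

We claim that
$$\sum_{i\in I}|\mu_i(X)-\mu_i(Y)|\le\sum_{i\in I_X}\mu_i(X)+\sum_{i\in I_Y}\mu_i(Y).\tag{12}$$
By the triangle inequality, it suffices to check this for a single order arriving at unit rate. If the order has the same outcome in both states, the left side is $0$. Otherwise, the earliest channel that it takes in either state lies in $I_X\cup I_Y$ and contributes $1$ to the right side. At most one other channel is taken, so the left side is at most $1$. This proves (12).

It follows that the drift of $d$ is at most $-d+\sum_i|\mu_i(Y)-\tilde\mu_i(Y)|$. Take a stationary law of the coupled chain. Its marginals are the stationary laws of $X$ and $Y$, and
$$\mathbb Ed\le\sum_k\mathbb E\big[s_k(Y)\,|R_k(Y)-r_k|\big].\tag{13}$$

*Phase 2: fluctuations of $Y$.* Under the stationary law of $Y$, the variables $s_k$ are independent. Their means are
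$$\sigma_k=\sum_{i\in S_k}F_i(x_i)/r_k=1-r_{k+1}/r_k,$$
so $\mathbb ER_k=r_k$. Put $p=\min(1/2,H'/r_k)$, which bounds every $p_i$ in tier $k$. With $z_i=\Pr(Y_i=0)$, Cauchy–Schwarz gives
$$\operatorname{Var}s_k\le p\sum_{i\in S_k}p_iz_i(1-z_i)\le p\,\sigma_k(1-\sigma_k).$$

We show by induction that $\operatorname{Var}R_k\le2H'r_k$. This is clear for $k=1$. If it holds for $k$, then $p(\operatorname{Var}R_k+r_k^2)\le2H'r_k$, and
$$\begin{aligned}\operatorname{Var}R_{k+1}&=(1-\sigma_k)^2\operatorname{Var}R_k+(\operatorname{Var}R_k+r_k^2)\operatorname{Var}s_k\\&\le2H'r_k\big[(1-\sigma_k)^2+\sigma_k(1-\sigma_k)\big]=2H'r_{k+1}.\end{aligned}$$
Since $s_k$ is independent of $R_k$, inequality (13) yields
$$\mathbb Ed\le\sqrt{2H'}\sum_k\frac{r_k-r_{k+1}}{\sqrt{r_k}}\le2\sqrt{2H'}\big(\sqrt{r_1}-\sqrt{r_{K+1}}\big)\le4\sqrt{H'N}.$$
The last step uses $r_1-r_{K+1}\le2N$.

In stationarity, channel $i$ is accessed in $X$ at rate $h_i\Pr(X_i=1)$, while $F_i(x_i)=h_i\Pr(Y_i=1)$. The throughput is thus at least the fluid value minus $2\,\mathbb Ed$. □

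*Proof of Theorem 3:* Combine Lemma 4, Lemma 5 with $H'=N^{1/3}$, and Theorem 1. □

**Remark:** By complementary slackness, an optimal plan uses only maximizers in (2). A channel that is sensed at step $k$, with $c_k>0$, then has idle probability $F_i(x_i)/x_i=\sqrt{\theta_ic_k/v_k}$. Within a tier, the idle probabilities should be proportional to $\sqrt{\theta_i}$. Regret-free users instead push them down to a common water level.

#### 3.3.3 Unknown Channel Statistics

Suppose that $\Lambda$ is known and that users can report their accesses and holding times to a central node. Put $x_0=\min(1,\Lambda/N)$.

During a measuring period of length $\tau$, each user senses one uniformly random channel with probability $x_0N/\Lambda$, and otherwise senses nothing. Let $\hat f_i$ be the number of accesses to channel $i$ divided by $\tau$. Let $\hat y_i$ be the fraction of time for which secondary users hold it.

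Set $\hat\theta_i=\min(1,\hat y_i+\hat f_i/x_0)$. Let $\hat h_i$ be $\hat f_i/\hat y_i$ clipped to $[1,2]$, with $\hat h_i=1$ if $\hat y_i=0$. The node runs TS on these estimates and broadcasts the rule once.

*Theorem 4:* Suppose that $a_i+b_i\ge\kappa$ for all $i$, where $0<\kappa\le1$. The learned rule $\hat\pi$ satisfies
$$\mathbb E\,W(\hat\pi)\ge C-28N^{2/3}-O\Big(\frac N{x_0\sqrt{\kappa\tau}}\Big),$$
with an absolute implied constant.

*Proof:* Let $\hat F_i$ and $\hat C$ be computed from the estimates, and put $\Delta=\sum_i\sup_x|\hat F_i(x)-F_i(x)|$. Lemma 4 uses only $\theta_i\in[0,1]$ and $h_i\in[1,2]$, so it applies to the estimates.

For a fixed tiered rule, the map $r_k\mapsto r_{k+1}$ in (10) is 1-Lipschitz. The true and estimated values of each $r_k$ therefore differ by at most $\Delta$. The fluid value equals $\sum_k(w_k-w_{k+1})(\Lambda-r_{k+1})$, so the two fluid values also differ by at most $\Delta$.

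Apply this to the rule built from the true parameters. Its estimated trajectory is a plan for the estimates, so $\hat C\ge C-10N^{2/3}-\Delta$. Applying it next to $\hat\pi$ shows that the true fluid value of $\hat\pi$ is at least $C-20N^{2/3}-2\Delta$.

The true trajectory of $\hat\pi$ has $x_i\le H(1+\Delta/\rho)$, so Lemma 5 loses at most $8N^{2/3}+2\Delta$. Hence
$$W(\hat\pi)\ge C-28N^{2/3}-4\Delta.$$

It remains to bound $\mathbb E\Delta$. Fix a channel and drop its index. During measurement it is a three-state chain, with stationary values $f=F(x_0)$ and $y=f/h$. These satisfy $\theta=y+f/x_0\le3y/x_0$.

The first two maps in the proof of Lemma 2 reset this chain at total rate at least $\kappa$. From any initial state, the time average of a state indicator thus has mean square error at most $2/(\kappa\tau)$. The number of accesses minus $x_0$ times the idle time is a martingale with variance at most $\tau$. Therefore
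$$\mathbb E|\hat f-f|+\mathbb E|\hat y-y|=O(1/\sqrt{\kappa\tau}).$$
Finally,
$$\sup_x|\hat F-F|\le2|\hat\theta-\theta|+\theta|\hat h-h|,$$
$$|\hat\theta-\theta|\le|\hat y-y|+|\hat f-f|/x_0,\qquad y|\hat h-h|\le|\hat f-f|+3|\hat y-y|.$$
Together with $\theta\le3y/x_0$, these give $\mathbb E\Delta=O(N/(x_0\sqrt{\kappa\tau}))$. □

When $\Lambda/N$ is bounded below, a measuring time $O(1/(\kappa\varepsilon^2))$ makes the learning loss at most $\varepsilon N$. This time depends on neither $N$ nor $K$.

## 4 Performance Analysis

### 4.1 Comparison of Policies

Define
$$\gamma=1+\frac{2w_1}{w_1+w_K}\in[2,3).$$
It is close to $2$ when $K\alpha$ is small. For $K\ge2$, it tends to $3$ as $\alpha$ tends to $1/K$.

*Theorem 5:* Fix $K$ and $\alpha\in(0,1/K)$.

(a) As $N\to\infty$ with $\Lambda=O(N)$, every regret-free policy satisfies $W^*\le\gamma W(\pi)+o(N)$.

(b) For every $\varepsilon>0$, there is a sequence of networks with $N\to\infty$ and $\Lambda=O(N)$ in which every regret-free policy has $W(\pi)=\Theta(N)$ and $W(\mathrm{TS})\ge(\gamma-\varepsilon)W(\pi)$.

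*Proof:* Let $\bar w=(w_1+w_K)/2$ be the average of $w_1,\dots,w_K$, so that $\gamma=1+w_1/\bar w$.

(a) Use the flat prices at level $z^\circ$ in (1). By (7),
$$\Pi_i\le w_1h_i\big(\sqrt{\theta_i}-\sqrt{z^\circ}\big)_+^2\le w_1h_i(\theta_i-z^\circ)_+ .$$
Hence $C\le W^\circ+w_1M(z^\circ)=W^\circ+w_1A(z^\circ)$. Both $w_k$ and $z(1-z)^{k-1}$ are nonincreasing in $k$, so Chebyshev's sum inequality gives $W^\circ\ge\bar wA(z^\circ)$. Thus $C\le\gamma W^\circ$. Now apply Theorems 1 and 2.

(b) Let $\eta>0$ be small and $n$ be large. Put
$$\Lambda=\frac{n(1-\eta)}{1-(1-\eta)^K},\qquad\Lambda'=\Lambda-n(\eta^{-1/2}+3).$$
Take $n$ good channels with $a_i=0$, so that $\theta_i=1$. Add $K\lfloor\Lambda'/\eta\rfloor$ poor channels with $a_i=1-\eta$ and $b_i=\eta$, so that $\theta_i=\eta$. Then $A(\eta)=M(\eta)$, which gives $z^\circ=\eta$. As $\eta\to0$, both $\Lambda\eta/n$ and $\Lambda'\eta/n$ tend to $1/K$, and $W^\circ/n$ tends to $\bar w$.

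Consider the following plan. Assign each good channel to step $1$ with $x_i=\eta^{-1/2}$. Divide the poor channels equally among the $K$ steps, with $x_i=\eta$. For small $\eta$ the flow is at most $n+K\Lambda\eta\le3n$, so (11) holds.

The good channels carry $n/(1+\sqrt\eta)$. The poor channels of each step carry at least $\lfloor\Lambda'/\eta\rfloor\eta^2/(1+\eta)$. By Lemma 4, $C/n\ge w_1+\bar w-o(1)$ as $\eta\to0$, uniformly in $n$.

Fix $\eta$ so that $C/W^\circ\ge\gamma-\varepsilon/2$, and let $n\to\infty$. The quantities $N$, $\Lambda$ and $W^\circ$ are all $\Theta(n)$. Theorems 2 and 3 finish the proof. □

In this example, regret-free users crowd the good channels until these are no better than the poor ones. A vanishing share of that sensing effort would keep the good channels almost full, and the rest could be spent on the poor ones.

### 4.2 Identical Channels: The Grading Problem

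Let $\alpha=0$ and $a_i=0$ for all $i$. A stationary policy is then a *grading*: each call hunts through at most $K$ of $N$ identical lines, in an order drawn from an arbitrary distribution. Its blocking probability is $1-W/\Lambda$. For $0<B<1$, define
$$\psi_K(B)=\min_{1=q_0\ge q_1\ge\dots\ge q_K=B}\ \sum_{k=1}^K\frac{q_{k-1}(q_{k-1}-q_k)}{q_k}.$$

*Theorem 6:* With Poisson arrivals and exponential holding times, every grading with blocking probability at most $B$ has $N\ge\Lambda\psi_K(B)$. Conversely, for fixed $K$ and $B$ and $\Lambda\to\infty$, a tiered rule on at most $\Lambda\psi_K(B)+K$ lines has blocking probability at most $B+O(\Lambda^{-1/2})$.

*Proof:* Put $q_k=1-\sum_{j\le k}f_j/\Lambda$, so that $q_K$ is the blocking probability. Sums over $i$ below run over the lines that are ever accessed. These have $0<z_i<1$ and $\sum_kf_{k,i}=1-z_i$.

The rate of failed sensings at step $k$ is at most $\Lambda q_k$. By (4),
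$$\sum_if_{k,i}\frac{1-z_i}{z_i}\le\sum_i(x_{k,i}-f_{k,i})\le\Lambda q_k .$$
Cauchy–Schwarz then gives
$$f_k^2\le\Lambda q_k\sum_if_{k,i}\frac{z_i}{1-z_i}.$$
In particular, every $q_k$ is positive. Dividing by $\Lambda q_k$ and summing over $k$,
$$\sum_k\frac{f_k^2}{\Lambda q_k}\le\sum_iz_i\le N-\sum_kf_k .$$
Substituting $f_k=\Lambda(q_{k-1}-q_k)$ gives $N\ge\Lambda\sum_kq_{k-1}(q_{k-1}-q_k)/q_k$. Replacing each $q_k$ by $\max(q_k,B)$ increases no term, which proves the lower bound.

For the converse, take a minimizing sequence $q$. Give tier $k$
$$n_k=\lceil\Lambda q_{k-1}(q_{k-1}-q_k)/q_k\rceil$$
lines, picked uniformly. Then (10) becomes $r_{k+1}=r_k^2/(r_k+n_k)$, and induction gives $r_{k+1}\le\Lambda q_k$. Every nonempty tier has $\Theta(\Lambda)$ lines, so Lemma 5 applies with $H'=O(1)$. The throughput is thus at least $\Lambda(1-B)-O(\sqrt\Lambda)$. □

For comparison, uniformly random hunting needs $(1-B)/B^{1/K}$ lines per unit of load in the mean-field limit (see [12] for this model). For $K=3$ and $B=10^{-3}$, this is $9.99$. The sequence $q=(1,\,0.25,\,0.035,\,0.001)$ shows that $\psi_3(10^{-3})<5.73$.

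## 5 Related Work

The single-user problem of Li et al. [1] is a cascading bandit with position-dependent rewards. Kveton et al. [2] and Combes et al. [3] give logarithmic upper and lower regret bounds for cascade models, and Vial et al. [4] study minimax regret. In all of these works, availability is unaffected by the policy.

For several users, Fan and Jiang [5] study sensing orders for two users, and Zhao and Wang [6] propose a metric for choosing orders. Liu and Liu [7] analyze when to stop under prescribed orders. Lai et al. [13] compare optimal and equilibrium symmetric strategies in a slotted model with one sensing per slot. These works do not determine the optimum over all distributions of orders in a large network.

Gradings were studied extensively in telephony [8], [9]. Erlang's *ideal grading* corresponds to uniformly random hunting, and the benefit of hunting through tiers is classical. Tiers also appear in multilevel hashing [14] and funnel hashing [15]. Cuesta et al. [12] give a recent mean-field analysis of uniform sequential probing in loss systems.

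The closest converse results that we know concern identical resources and an average probing budget. Kanizo et al. [16] bound the overflow of hash tables with deletions and analyze multilevel tables. Van der Boor et al. [17] bound the throughput of a dispatcher with a limited message rate. We know of no earlier bound that holds for every finite grading with at most $K$ probes and is asymptotically attained, nor of its extension to unequal channels and step-dependent rewards.

Several of our tools are borrowed. The correlation inequality is due to Harris [10], and monotone couplings are standard for overflow systems [18]. Pricing constraints to decouple resources follows Kelly [19] and Whittle [20]. The first phase of Lemma 5 compares stationary laws through a contraction, as in Reinert and Ross [21]. The contrast between equalization by selfish users and a square-root social optimum is known for parallel queues [22].

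## 6 Conclusion

For a Markovian network with first-idle access, formula (1) gives the best throughput of any distribution of sensing orders, up to $18N^{2/3}$. A tiered rule comes within this margin and can be learned from pooled reports. In large networks with fixed sensing depth, fixed positive sensing cost and arrival rate $O(N)$, users who each have zero regret can lose a factor $\gamma\in[2,3)$, and asymptotically no more.

The upper bound is valid for every $N$, but the guarantee for TS is informative only for large $N$, and we do not claim that the exponent $2/3$ is optimal. Our proofs also use exponential holding times. The capacity under the constant access time of [1] remains open.

## References

[1] B. Li, P. Yang, J. Wang, Q. Wu, S. Tang, X.-Y. Li, and Y. Liu, "Almost optimal dynamically-ordered channel sensing and accessing for cognitive networks," *IEEE Trans. Mobile Comput.*, doi:10.1109/TMC.2013.98.

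[2] B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan, "Cascading bandits: Learning to rank in the cascade model," in *ICML*, 2015.

[3] R. Combes, S. Magureanu, A. Proutiere, and C. Laroche, "Learning to rank: Regret lower bounds and efficient algorithms," in *SIGMETRICS*, 2015.

[4] D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant, "Minimax regret for cascading bandits," in *NeurIPS*, 2022.

[5] R. Fan and H. Jiang, "Channel sensing-order setting in cognitive radio networks: A two-user case," *IEEE Trans. Veh. Technol.*, vol. 58, no. 9, 2009.

[6] J. Zhao and X. Wang, "Channel sensing order in multi-user cognitive radio networks," in *DySPAN*, 2012.

[7] Y. Liu and M. Liu, "To stay or to switch: Multiuser dynamic channel access," arXiv:1309.3704.

[8] E. Brockmeyer, H. L. Halstrøm, and A. Jensen, *The Life and Works of A. K. Erlang*. Copenhagen, 1948.

[9] R. Syski, *Introduction to Congestion Theory in Telephone Systems*. Oliver and Boyd, 1960.

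[10] T. E. Harris, "A correlation inequality for Markov processes in partially ordered state spaces," *Ann. Probab.*, vol. 5, pp. 451–454, 1977.

[11] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969, ch. 8.

[12] D. Cuesta, M. Jonckheere, B. Prabhu, and O. Brun, "Retrials in loss systems: Mean-field analysis, Erlang bounds, and power-of-$d$ comparison," arXiv:2611.06267.

[13] L. Lai, H. El Gamal, H. Jiang, and H. V. Poor, "Cognitive medium access: Exploration, exploitation, and competition," *IEEE Trans. Mobile Comput.*, vol. 10, no. 2, 2011.

[14] A. Z. Broder and A. R. Karlin, "Multilevel adaptive hashing," in *SODA*, 1990.

[15] M. Farach-Colton, A. Krapivin, and W. Kuszmaul, "Optimal bounds for open addressing without reordering," arXiv:2501.02305.

[16] Y. Kanizo, D. Hay, and I. Keslassy, "Hash tables with finite buckets are less resistant to deletions," *Computer Networks*, vol. 56, 2012.

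[17] M. van der Boor, S. Borst, and J. van Leeuwaarden, "Optimal hyper-scalable load balancing with a strict queue limit," *Performance Evaluation*, 2021.

[18] M. Jonckheere and L. Leskelä, "Stochastic bounds for two-layer loss systems," arXiv:0708.1927.

[19] F. P. Kelly, "Routing in circuit-switched networks: Optimization, shadow prices and decentralization," *Adv. Appl. Probab.*, vol. 20, 1988.

[20] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[21] G. Reinert and N. Ross, "Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs," *Ann. Appl. Probab.*, vol. 29, 2019.

[22] C. E. Bell and S. Stidham, "Individual versus social optimization in the allocation of customers to alternative servers," *Management Science*, vol. 29, 1983.
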